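# Agnostic Metalearning of Halfspaces over Linear Representations: How Many Examples Each Task Must Supply

Claude

*Autonomous unpublished manuscript*

## Abstract

A metalearner uses data from many tasks to choose a shared representation, on which each task then fits its own classifier. For $k$-dimensional linear representations and halfspace classifiers, $k+2$ examples per task suffice in the realizable case. In the agnostic case, the best published guarantee uses about $k/\varepsilon^2$ examples per task, and it has been open whether additional tasks can reduce this number. We show that they essentially cannot. With any number of tasks, the requirement is $\Theta(k/\varepsilon^2)$ when $k\ge C\varepsilon^{-5}$. It remains $k/\varepsilon^2$ up to powers of $\log(1/\varepsilon)$ whenever $k\ge\log^C(1/\varepsilon)$, and the exponent of $1/\varepsilon$ in fixed dimension tends to $2$ as the dimension grows. The bound for $k\ge\log^C(1/\varepsilon)$ holds even if the learner may return a linear representation of dimension $\exp(k^{1/3})$.

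## 1 Introduction

Many learning systems combine a representation shared by all tasks with a small task-specific head [5]. Tasks, such as users, are often plentiful, while each supplies little data. It is therefore important to know how far more tasks can compensate for fewer examples in each.

Aliakbarpour et al. [1] asked for the smallest number of examples per task that permits metalearning from finitely many tasks. Their main model consists of linear maps into $\mathbb R^k$ followed by halfspaces. If some representation makes every task realizable, they showed that $k+2$ examples per task suffice for every accuracy $\varepsilon$. This is far too few to train an accurate head. Alon et al. [2] characterized this phenomenon for empirical risk minimizers over finite families of classes, and left the agnostic case for future work.

Without realizability, the guarantee of [1] requires $O((k+\log(1/\varepsilon))/\varepsilon^2)$ examples per task, which is enough to train a head on every task separately. We know of no published matching lower bound. The usual lower bounds for a single task do not apply, because unlimited tasks reveal arbitrarily small differences between sample distributions.

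We first prove that this upper bound is optimal up to a constant factor when $k\ge C\varepsilon^{-5}$ (Theorem 2). The proof produces two populations of tasks that call for different representations but generate exactly the same data distribution.

That construction needs the dimension to grow polynomially with $1/\varepsilon$. We remove this restriction by encoding a constraint satisfaction problem in the risk of a halfspace. The resulting bound holds in every dimension and is tight up to logarithms once $k$ is polylogarithmic in $1/\varepsilon$ (Theorem 3). It also rules out every bound of the form $f(k)\varepsilon^{-2+\delta}$ with fixed $\delta>0$, whatever the function $f$.

Finally, we show that allowing a much wider linear representation does not remove the requirement (Theorem 4).

## 2 Background

This section defines the model, recalls the known upper bound, and explains what a lower bound has to achieve.

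**Notations.** We write $[m]=\{1,\dots,m\}$, use natural logarithms, and set $\operatorname{sign}(0)=1$. The standard basis vectors are $\mathbf e_j$. For a signed measure $\sigma$, its positive and negative parts are $\sigma_\pm$, and $\|\sigma\|$ is their total mass. The symbols $c,C,\varepsilon_0$ denote positive absolute constants.

### 2.1 Agnostic metalearning

A *task* is a distribution $P$ on $\mathbb R^d\times\{\pm1\}$, and a *metadistribution* $\mathfrak Q$ is a distribution over tasks. The error of a linear representation $B$ is
$$
\operatorname{err}(B,\mathfrak Q)=\mathbb E_{P\sim\mathfrak Q}\inf_{w,b}P\big(\operatorname{sign}(\langle w,BX\rangle+b)\ne y\big).
$$
It depends only on the row space of $B$.

The learner receives $n$ independent examples from each of $t$ independent tasks drawn from $\mathfrak Q$. For every $\mathfrak Q$, it must return, with probability at least $2/3$, a matrix $\widehat B\in\mathbb R^{k\times d}$ such that
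$$
\operatorname{err}(\widehat B,\mathfrak Q)\le\inf_{B\in\mathbb R^{k\times d}}\operatorname{err}(B,\mathfrak Q)+\varepsilon. \tag{1}
$$
Let $n^*(k,\varepsilon)$ be the least $n\ge1$ for which some learner achieves this with some finite $t$. Computation is unrestricted. Throughout, $k\ge2$, and $d\ge2k$ is arbitrary.

### 2.2 The existing upper bound

Minimizing the average training error of the best head gives the following result.

**Theorem 1** ([1], Theorem 5.9 and its application to linear classes). *We have*
$$
n^*(k,\varepsilon)\le C\,\frac{k+\log(1/\varepsilon)}{\varepsilon^2}.
$$

### 2.3 Limitation of standard lower-bound arguments

For a finite signed measure $\pi$ on tasks, put
$$
\pi^{[n]}=\int P^{\otimes n}\,d\pi(P).
$$
The learner observes arbitrarily many draws from $\mathfrak Q^{[n]}$. We therefore seek metadistributions for which these laws are equal, which is a moment-matching condition.

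For a population of coins, $n$ moments determine the distribution of the bias to accuracy of order $1/n$, although each individual bias is known only to accuracy $n^{-1/2}$ [15]. This might suggest that $1/\varepsilon$ is the correct dependence for metalearning. Our lower bounds exploit the minimization over many heads in the definition of $\operatorname{err}$.

## 3 A tight lower bound in high dimension and its limitations

We first reduce metalearning to a comparison of two priors on tasks in $\mathbb R^k$, and then state the high-dimensional result. Proofs are in Appendix B.

### 3.1 Our reduction and result

For a task $P$ on $\mathbb R^k\times\{\pm1\}$, let $\operatorname{opt}(P)$ be the infimum of the errors of halfspaces. Its improvement over constant classifiers is
$$
\operatorname{gain}(P)=\min\{P(y=1),P(y=-1)\}-\operatorname{opt}(P)\in[0,1/2].
$$
On finite signed measures over such tasks, define the seminorm
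$$
\|\pi\|_n=\inf\{\|\sigma\|:\sigma^{[n]}=\pi^{[n]}\}.
$$
Thus $\|\pi_1-\pi_0\|_n$ measures how much prior mass must be added to make two sample laws equal. Permutation symmetry of the sample gives a general bound on this mass.

**Lemma 1.** *For every $\pi$, we have $\|\pi\|_n\le\min\{\|\pi\|,\ (2e)^n\|\pi^{[n]}\|\}$.*

**Lemma 2.** *Let $\pi_0,\pi_1$ be probability distributions on tasks in $\mathbb R^k$. If*
$$
\mathbb E_{\pi_1}\operatorname{gain}-\mathbb E_{\pi_0}\operatorname{gain}\ge12\varepsilon
\quad\text{and}\quad
\|\pi_1-\pi_0\|_n<12\varepsilon,
$$
*then $n^*(k,\varepsilon)>n$.*

The proof places the two priors in two blocks of coordinates and hides which block carries which prior. Auxiliary tasks penalize every linear map that mixes the blocks.

**Theorem 2.** *If $\varepsilon\le\varepsilon_0$ and $k\ge C\varepsilon^{-5}$, then*
$$
n^*(k,\varepsilon)=\Theta(k/\varepsilon^2).
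$$

### 3.2 Explanation of the bound and its limitation

Each task in the proof is indexed by a sign matrix with $\Theta(k)$ columns. With probability $q$, a column contains a planted system of parities that a halfspace can exploit. One planted column improves the optimal error by order $\varepsilon$, so the gain changes already between $q=0$ and $q\asymp1/k$.

For $n\le ck/\varepsilon^2$, however, the sample law is exponentially close to a polynomial in $q$ of degree $O(\varepsilon^{-2})$. Markov's inequality for polynomials prevents such a rapid change.

This argument needs polynomially many columns in $1/\varepsilon$, and each column occupies a coordinate. It gives no information when $k$ is fixed and $\varepsilon\to0$.

## 4 A lower bound in every dimension through constraint systems

We now let the coordinates of a head act as addresses into large tables. A few coordinates can then select among many alternatives. Proofs are in Appendix C.

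### 4.1 The constraint setting

A *constraint system* has variables in a prime field $\mathbb F_p$ and a list of constraints. It has *arity* $R$ if each constraint involves at most $R$ variables. Every entry of every truth table is either a constant or a specified bit of an input string $x$. Let $\operatorname{val}(x)$ be the largest fraction of constraints that one assignment satisfies.

The first ingredient is a small system whose satisfiability is hidden from polynomials of degree almost as large as a truth table.

**Lemma 3.** *There is a constant $C_0$ with the following property. Let $r\ge22$ satisfy $r\equiv1\pmod 3$, and let $p\ge r^{C_0}$ be prime. There is a system of arity $r$, with at most $r^{200}$ variables and at most $r^{200}$ constraints, and there are input distributions $\mu_0,\mu_1$ such that:*

1. *Every polynomial of degree less than $p^{r-19}$ has the same mean under $\mu_0$ and $\mu_1$.*
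2. *The system is satisfiable with probability at most $10/p$ under $\mu_0$, and at least $1-10/p$ under $\mu_1$.*

The second ingredient turns any system into a halfspace problem.

**Lemma 4.** *Consider a system of arity $R$ on $m\ge R$ variables in which the all-zero assignment violates every constraint, for every input. There are tasks $P_x$ on $\mathbb R^m\times\{\pm1\}$, with a common label marginal, such that $P_x$ is a polynomial of degree at most two in $x$ and*
$$
\operatorname{opt}(P_x)=\frac1{4R+4}-\gamma\operatorname{val}(x),
\qquad \gamma\ge\frac{p^{-R/2-1}}{120R^2}.
$$
*Here $\gamma$ does not depend on $x$, and the coefficients of the polynomial are signed measures.*

### 4.2 The resulting bound

**Theorem 3.** *For all $k\ge2$ and $\varepsilon\le\varepsilon_0$,*
$$
n^*(k,\varepsilon)\ge\frac{k}{\varepsilon^2}\cdot\frac{\varepsilon^{C/k^{c}}}{\log^C(1/\varepsilon)}.
$$

**Explanation of Theorem 3.** For tables of size $W=p^r$, Lemma 3 hides satisfiability up to degree about $W$. Lemma 4 converts satisfiability into a risk gap of about $W^{-1/2}$. Together they give the exponent $2$. Linking many copies through sparse parities supplies the factor $k$.

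**Comparison with Theorem 2.** If $k\ge\log^{1/c}(1/\varepsilon)$, then $\varepsilon^{C/k^c}$ is bounded below by a constant. Theorem 3 then matches Theorem 1 up to logarithms, in dimensions much smaller than Theorem 2 allows. For fixed $k$, the lower and upper limits of $\log n^*(k,\varepsilon)/\log(1/\varepsilon)$ as $\varepsilon\to0$ lie in $[2-Ck^{-c},2]$.

## 5 A lower bound for wider representations

A learner that cannot choose between two representations might keep both. We therefore allow it to return $\widehat B\in\mathbb R^{k'\times d}$ with $k'\ge k$, while the benchmark in (1) remains $k$-dimensional.

**Theorem 4.** *Let $\varepsilon\le\varepsilon_0$, $k\ge\log^C(1/\varepsilon)$, $k\le k'\le\exp(k^{1/3})$, and $d\ge2kk'$. Any learner that satisfies (1) with a $k'$-dimensional linear representation, using any finite number of tasks, needs*
$$
n\ge\frac{k}{\varepsilon^2\log^C(1/\varepsilon)}.
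$$

The proof, in Appendix D, rescales blocks of features independently in each example. A head that combines blocks then behaves like a random choice among them.

## 6 Conclusion and limitations

For linear representations with halfspace heads, the small per-task requirement of realizable metalearning does not extend to the agnostic setting. Once $k$ is polylogarithmic in $1/\varepsilon$, each task must supply, up to logarithms, as many examples as are needed to train its own head. This remains true with unlimited tasks and with much wider linear representations.

**Limitations.** We do not determine the exact exponent for a given fixed $k$, or the logarithmic factors when $k$ is below order $\varepsilon^{-5}$. The constants in Theorem 3 are not optimized. The bounds are worst-case over distributions, and they concern learners that output a linear representation.

## A Additional discussion and related work

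The closest works are [1, 2]. The lower bounds in [10, 11] concern estimation or regression on a new task under assumptions relating the tasks, and do not address $n^*$.

Lemma 3 is a variant of Sherstov's theorem that constant-width DNF formulas on $N$ bits can have approximate degree $\Omega(N^{1-\delta})$ [14]. The strategy of repeatedly hiding bits and compressing the result is due to Bun and Thaler [9]. We need a formula described by a few tables of controlled arity, with polynomial dependence on $r$. We therefore give a direct proof, using a form of Bloom filter [7] for compression.

Several other tools are classical. Our use of Markov's inequality follows the lower bound for OR in [12], and the duality between polynomial approximation and exact indistinguishability appears in [8]. Sparse parities with local independence are standard in proof complexity [13]. Lemma 4 combines Barron's representation of trigonometric functions by thresholds [4] with probabilities of the kind used in Fourier sampling [6].

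## B Proofs for Section 3

### B.1 Proof of Lemma 1

For labeled examples $z=(z_1,\dots,z_n)$ and nonempty $S\subseteq[n]$, let $P_{z,S}=|S|^{-1}\sum_{i\in S}\delta_{z_i}$. Inclusion–exclusion gives
$$
\frac1{n!}\sum_{\tau}\delta_{(z_{\tau(1)},\dots,z_{\tau(n)})}
=\sum_{S\ne\emptyset}(-1)^{n-|S|}\frac{|S|^n}{n!}P_{z,S}^{\otimes n},
$$
where $\tau$ ranges over permutations. The coefficients on the right have absolute sum at most $2^nn^n/n!\le(2e)^n$. Integrating against the symmetric measure $\pi^{[n]}$ proves the second bound. The first follows by taking $\sigma=\pi$. ∎

### B.2 Proof of Lemma 2

Extra coordinates can be set to zero, so assume $d=2k$. Put $\Gamma=12\varepsilon\le1/2$.

**Exact matching.** Choose $\sigma$ with $\sigma^{[n]}=(\pi_1-\pi_0)^{[n]}$ and $\|\sigma\|<\Gamma$. Its two parts have the same mass $m<\Gamma/2$. Replace the priors by
$$
\frac{\pi_0+\sigma_+}{1+m}\quad\text{and}\quad\frac{\pi_1+\sigma_-}{1+m}.
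$$
Their sample laws are equal, and their mean gains differ by at least $(\Gamma-m/2)/(1+m)\ge3\Gamma/5$.

**Smoothing.** Add independent $N(0,\tau^2I)$ noise to the features. This preserves equality of the sample laws. It cannot decrease $\operatorname{opt}$, because the error of a halfspace becomes an average of errors of translated halfspaces.

Moreover, $\operatorname{opt}$ converges to its original value as $\tau\to0$. Indeed, the offset of any halfspace can be increased slightly so that its boundary has no mass, with an arbitrarily small change in error. By dominated convergence, we may assume that all tasks have feature densities and that the mean gains differ by more than $6\varepsilon$.

**Two metadistributions.** Let $V_1=\mathbb R^k\times\{0\}$ and $V_2=\{0\}\times\mathbb R^k$. For $i\in\{0,1\}$ and $\lambda>0$, define $\mathfrak Q_i^\lambda$ as follows.

- With probability $1/6$, draw a task from $\pi_i$, put its features in $V_1$, and fill $V_2$ with independent standard Gaussian noise.
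- With probability $1/6$, do the same with $\pi_{1-i}$ and the blocks exchanged.
- With probability $2/3$, draw independent uniform unit vectors $a,a'\in\mathbb R^k$, and put $E=\operatorname{span}\{(a,0),(0,a')\}$. This auxiliary task has a uniform label $y$ and features $y(a,a')+\lambda g$, where $g$ is standard Gaussian on $E^\perp$.

The two metadistributions generate the same data law. Both $V_1$ and $V_2$ have zero error on auxiliary tasks, so their total errors are at most $1/6$ and do not depend on $\lambda$. Under $\mathfrak Q_0^\lambda$, the error of $V_1$ exceeds that of $V_2$ by one sixth of the difference in mean gain, hence by more than $\varepsilon$. Under $\mathfrak Q_1^\lambda$ the roles are reversed.

Suppose a learner satisfies (1). Since $2/3+2/3>1$, for each $\lambda$ some row space $V^\lambda$ satisfies (1) for both metadistributions. Enlarge it to dimension $k$ if necessary. By compactness, $V^\lambda\to V$ along a sequence $\lambda\to\infty$.

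**Case $V\notin\{V_1,V_2\}$.** The images of $V_1$ and $V_2$ in $\mathbb R^{2k}/V$ are both nonzero, and together span a space of dimension $k\ge2$. Thus the images of $(a,0)$ and $(0,a')$ are linearly independent for some $a,a'$. They are then independent almost surely, because some $2\times2$ minor is a nonzero bilinear form. Hence $V\cap E=\{0\}$ almost surely.

For such $E$, the unit vectors of $V^\lambda$ eventually stay a positive distance from $E$. Along each of them, the signal is at most $\sqrt2$ while the noise variance tends uniformly to infinity. The optimal auxiliary error therefore tends to $1/2$. By Fatou's lemma, the total error has lower limit at least $1/3>1/6+\varepsilon$, a contradiction.

**Case $V\in\{V_1,V_2\}$.** For a task with a feature density, the error is continuous in the normalized parameters $(w,b)$. By compactness, the optimal error is lower semicontinuous in the subspace. Apply Fatou's lemma to the first two types of task, and bound the auxiliary error below by zero. Under either metadistribution, the error of $V^\lambda$ has lower limit at least the error of $V$. This contradicts (1) under the metadistribution in which $V$ is the worse block. ∎

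### B.3 Sparse parities

**Lemma 5.** *Let $A\ge1$ and $\kappa\ge3$ be integers, $J=A\kappa$, and $\alpha=(50A)^{-2}$. There are triples $I_1,\dots,I_J\subseteq[\kappa]$ such that, for uniform $v\in\{\pm1\}^\kappa$, any collection of at most $\alpha\kappa$ of the signs $\chi_i(v)=\prod_{l\in I_i}v_l$ is independent and uniform.*

*Proof.* Choose the triples independently and uniformly. If $s$ of their indicator vectors sum to zero over $\mathbb F_2$, they cover at most $m=\lfloor3s/2\rfloor$ points. For $s\le\alpha\kappa$, the probability that some $s$ triples do so is at most
$$
\binom Js\binom\kappa m(m/\kappa)^{3s}\le\big(23A\sqrt{s/\kappa}\big)^s\le0.46^s.
$$
These bounds sum to less than one. Linearly independent parities are independent uniform signs. ∎

### B.4 Proof of Theorem 2

The upper bound is Theorem 1. For the lower bound, put $\kappa=\lfloor k/2\rfloor$ and $\gamma=1200\varepsilon$. Take the triples of Lemma 5 for a large constant $A$, fixed below.

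For $Y\in\{\pm1\}^{J\times\kappa}$ with rows $Y_i$, define a task $P_Y$ on $\mathbb R^{2\kappa}$, adding a zero coordinate if $k$ is odd. Draw $i\in[J]$, $s\in\{\pm1\}^{I_i}$ and $y\in\{\pm1\}$ uniformly, and draw $g\sim N(0,I_\kappa)$. With $\bar s=\prod_ls_l$, the features are
$$
(\xi,\zeta)=\Big(\sum_{l\in I_i}s_l\mathbf e_l,\ \ g+\gamma y\bar sY_i\Big).
$$
Under the prior $\pi_q$, the columns of $Y$ are independent. With probability $q$ a column is *planted*, meaning that it equals $(\chi_i(v))_i$ for a fresh uniform $v$. Otherwise it is uniform. Write $\Phi$ and $\varphi$ for the standard normal distribution function and density.

**Gain at $q=1/\kappa$.** Suppose column $j$ is planted with $v$. Consider $\operatorname{sign}(H(\langle v,\xi\rangle-3)+\zeta_j)$ as $H\to\infty$. It predicts $-1$ unless $s=v|_{I_i}$. That event has probability $1/8$, and on it $\zeta_j=g_j+\gamma y$. The gain is therefore at least $(\Phi(\gamma)-1/2)/8\ge\gamma/24$. Some column is planted with probability at least $1/2$, so
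$$
\mathbb E_{\pi_{1/\kappa}}\operatorname{gain}\ge\gamma/48. \tag{2}
$$

**Gain at $q=0$.** Consider a head $\operatorname{sign}(\langle u,\xi\rangle+\langle a,\zeta\rangle+b)$. If $a=0$, its error is $1/2$. Otherwise normalize $\|a\|=1$, and put $\tau=\langle u,\xi\rangle+b$ and $m=\gamma\bar s\langle a,Y_i\rangle$. Its improvement over $1/2$ is
$$
\tfrac12\mathbb E_{i,s}[\Phi(\tau+m)-\Phi(\tau-m)]
\le\mathbb E_{i,s}[\varphi(\tau)m]+\gamma^2\|Y\|_{\rm op}^2/J.
$$
The standard bound for a random sign matrix gives $\mathbb E\|Y\|_{\rm op}^2\le CJ$.

Write $\varphi(\tau)=\int_0^1\mathbf 1\{\varphi(\tau)\ge h\}\,dh$. Each level set is a slab in $\xi$. Hence the first term is at most
$$
\gamma\max_\psi\Big\|\frac1J\sum_i\psi_iY_i\Big\|,
$$
where $\psi$ ranges over the vectors $\psi_i=\mathbb E_s[\bar s\,\mathbf 1\{\xi\in\text{slab}\}]\in[-1,1]$. There are at most $8J$ values of $\xi$, so Sauer's lemma bounds the number of these vectors by $(8eA)^{4\kappa}$.

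For fixed $\psi$ and unit $a$, the variable $J^{-1}\sum_i\psi_i\langle a,Y_i\rangle$ is sub-Gaussian with variance proxy $1/J$. Using a $1/2$-net of the sphere with at most $5^\kappa$ points, we obtain
$$
\mathbb E_{\pi_0}\operatorname{gain}\le C\gamma\sqrt{\log(2A)/A}+C\gamma^2\le\gamma/100, \tag{3}
$$
once $A$ is large and $\varepsilon_0$ is small. By (2) and (3), the mean gains differ by at least $\gamma/100=12\varepsilon$.

**The law of one column.** Let $n=\lfloor\alpha^2\kappa/(e^4A\gamma^2)\rfloor$. Condition on $(i,s,y)$ for all $n$ examples, and let $n_i$ count those using triple $i$. Let $Q_0$ and $Q_1$ be the laws of the $n$ observed values of $\zeta_j$ when column $j$ is uniform and planted, respectively.

The two laws of the $n_i$ observations corresponding to $Y_{ij}=\pm1$ have total variation distance $\theta_i\le\gamma\sqrt{n_i}$. Express each as a mixture of a common law, with weight $1-\theta_i$, and a law depending on $Y_{ij}$. Call $i$ *revealed* if the second component is chosen. These choices are independent of each other and of $Y$, and
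$$
\sum_i\theta_i\le\gamma\sqrt{Jn}\le\alpha\kappa/e^2.
$$
If at most $\alpha\kappa$ indices are revealed, the two conditional laws coincide by Lemma 5. With $D=\lfloor\alpha\kappa\rfloor+1$, the remaining event has probability at most $(\sum_i\theta_i)^D/D!\le e^{-\alpha\kappa}$. Thus $\|Q_1-Q_0\|\le2e^{-\alpha\kappa}$.

**Dependence on $q$.** Expand $\pi_q=\sum_jq^j\pi_{(j)}$. The conditional law of all observed columns is $(Q_0+q(Q_1-Q_0))^{\otimes\kappa}$. Since $\kappa$ is large,
$$
\|\pi_{(j)}^{[n]}\|\le\binom\kappa j(2e^{-\alpha\kappa})^j\le e^{-j\alpha\kappa/2}.
$$
Let $\Lambda$ be any linear functional with $|\Lambda(\cdot)|\le\|\cdot\|_n$, and set $F(q)=\Lambda(\pi_q)$. Then $|F|\le1$ on $[0,1]$. For $\ell=\lceil8n/(\alpha\kappa)\rceil=O(\varepsilon^{-2})$, Lemma 1 gives
$$
\sum_{j>\ell}j|\Lambda(\pi_{(j)})|
\le(2e)^ne^{-\ell\alpha\kappa/4}\sum_{j\ge1}je^{-j\alpha\kappa/4}\le1.
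$$
The truncation of $F$ at degree $\ell$ is therefore bounded by $2$ on $[0,1]$.

Markov's inequality states that $\|f'\|_\infty\le2\ell^2\|f\|_\infty$ on this interval for every polynomial $f$ of degree at most $\ell$. Consequently $|F'|\le4\ell^2+1$. By the Hahn–Banach theorem,
$$
\|\pi_{1/\kappa}-\pi_0\|_n\le(4\ell^2+1)/\kappa<12\varepsilon
$$
when $k\ge C\varepsilon^{-5}$. Lemma 2 gives $n^*(k,\varepsilon)>n$, as required. ∎

## C Proofs for Section 4

### C.1 Proof of Lemma 3

We encode a table by 90 new tables, and then repeat the operation on each of them.

**Parameters.** Put $g_0=(r+38)/3$. While $g_i\ge20$, set
$$
s_i=\lfloor g_i/20\rfloor,\qquad L_i=p^{s_i},\qquad g_{i+1}=g_i-s_i.
$$
Since $s_i\ge g_i/40$, this stops after $T\le40\log r$ steps, with $g_T=19$. Consecutive scales satisfy $L_{i+1}\ge L_i^{1/2}$.

Take nested coordinate spaces $U_0\subset\dots\subset U_T$ over $\mathbb F_p$ and integers $D_i$ with
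$$
|U_0|=p^{g_0},\quad |U_{i+1}|=L_i^2|U_i|,\qquad D_0=1,\quad D_{i+1}=L_i^3D_i.
$$
Then $|U_i|=p^{g_i}D_i$, so $|U_i|\ge L_i^{20}D_i$ for $i<T$. Also $U_T=\mathbb F_p^r$ and $D_T=p^{r-19}$.

The 90-ary tree of depth $T$ has at most $2r^{180}$ nodes. Each node at depth $i$ will hold a table in $\{0,1\}^{U_i}$. For large $C_0$, the total number $N$ of table entries satisfies $N\le e^{p/8}$.

Fix a level, and abbreviate $L=L_i$, $D=D_i$, $U=U_i$ and $V=U_{i+1}$. Put $\ell=L^4$ and $M=L^{41}$.

**Step 1: two intensity distributions.** We construct distributions $\nu_0,\nu_1$ on $\{0\}\cup[L,L^{18}]$ with equal moments through order $\ell$ and
$$
\nu_1(\{0\})=0,\qquad \nu_0(\{0\})\ge1-8/L,\qquad \mathbb E_{\nu_0}\lambda=\mathbb E_{\nu_1}\lambda\le8L. \tag{4}
$$
Take the nodes $\tau_0=L$ and $\tau_j=L^2j^4$ for $j\in[\ell]$. For polynomials of degree at most $\ell$, Lagrange interpolation gives
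$$
f(0)=\sum_{j=0}^\ell c_jf(\tau_j),\qquad c_j=\prod_{l\ne j}(1-\tau_j/\tau_l)^{-1}.
$$
Here $c_0>0$. For $j\ge1$, Euler's sine product gives $\prod_{l\ge1,\,l\ne j}|1-j^2/l^2|=1/2$, while $\prod_{l\ge1,\,l\ne j}(1+j^2/l^2)\ge2^{j-1}$. The factors $|1-j^4/l^4|$ with $l>\ell$ are less than one. It follows that
$$
|c_j|\le\frac{2^{2-j}}{Lj^4-1}\le\frac{2^{3-j}}{Lj^4}.
$$
The positive and negative parts of $\delta_0-\sum_jc_j\delta_{\tau_j}$ have the same mass, which is at least one. Normalize them to obtain $\nu_0$ and $\nu_1$. The bound on $|c_j|$ proves (4).

**Step 2: the encoding.** Fix $h_1,\dots,h_M\in V$ such that
$$
\Big|\frac1M\sum_m\chi(h_m)\Big|\le L^{-20} \tag{5}
$$
for every nontrivial character $\chi$ of $V$. A uniform random choice fails with probability at most $4|V|e^{-L/4}<1$, by Hoeffding's inequality. Since $p>90$, the sequence $(jh_m)_m$ also satisfies (5) for every $j\in[90]$.

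Given $x\in\{0,1\}^U$, draw independent intensities $\lambda_u\sim\nu_{x(u)}$. Activate each pair $(u,m)$ independently with probability $\lambda_u/M$. Start with 90 zero tables $x_1,\dots,x_{90}$ on $V$. For every active pair, set
$$
x_j(u+jh_m)=1\qquad\text{for all }j\in[90].
$$
Encode these child tables independently at the next level.

**Step 3: decoding.** At leaves put $\widehat x=x$. At other nodes put
$$
\widehat x(u)=\bigvee_{m\in[M]}\ \bigwedge_{j\in[90]}\widehat x_j(u+jh_m). \tag{6}
$$
If $x(u)=1$, some pair $(u,m)$ is active except with probability $e^{-L}$. Following one active pair at each node shows that the false-negative probability is at most $2r^{180}e^{-p}\le1/p$.

We show by backward induction that, for every table with $x(u)=0$, the false-positive probability is at most $9/L$. The event $\lambda_u\ne0$ has probability at most $8/L$. Condition on $\lambda_u=0$, fix $m$, and put
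$$
v_j=u+jh_m,\qquad Z_j=\frac1M\sum_{(u',m'):\,u'+jh_{m'}=v_j}\lambda_{u'}.
$$
A pair with $u'\ne u$ can write to at most one of the 90 entries $x_j(v_j)$, since two such equations force $u'=u$. A union bound over distinct pairs therefore gives
$$
\mathbb E\Big[\prod_{j\in E}x_j(v_j)\,\Big|\,\lambda\Big]\le\prod_{j\in E}Z_j
\qquad(E\subseteq[90]).
$$
Given the child tables, their decodings are independent, with false-positive probabilities at most $9L^{-1/2}$. Hence, given $\lambda$, term $m$ of (6) is true with probability at most $\prod_j(Z_j+9L^{-1/2})$.

By (5) and Fourier inversion, the fraction of the points $jh_{m'}$ in any coset of $U$ is at most $L^{-2}+L^{-20}$. The fraction equal to any given point is at most $2L^{-20}$. By (4), $LZ_j$ is thus a sum of independent variables in $[0,1]$ with total mean at most $9$. Its 90th moment is bounded by an absolute constant, so Hölder's inequality gives
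$$
\mathbb E\prod_j(Z_j+9L^{-1/2})\le CL^{-45}.
$$
Summing over $m$ gives $CL^{-4}\le1/L$, which completes the induction.

**Step 4: degree reduction.** Let $f$ be a polynomial of degree less than $DL^3$ in all entries at level $i+1$, with $|f|\le1$ on the Boolean cube. We claim that its conditional mean given level $i$ is uniformly within $e^{-p}$ of a polynomial of degree less than $D$.

Write $x'$ for the entries at level $i+1$, and expand
$$
f=\sum_{|S|<DL^3}f_S\prod_{v\in S}(1-x'_v).
$$
Möbius inversion gives $|f_S|\le2^{|S|}$. Therefore
$$
\sum_S|f_S|\le(1+2N)^{DL^3}\le e^{\ell D/4}. \tag{7}
$$
Fix $S$. For each entry $u$ of each table at level $i$, let $n_u$ count the indices $m$ for which $(u,m)$ would write into $S$. Then
$$
\mathbb E\Big[\prod_{v\in S}(1-x'_v)\,\Big|\,x\Big]
=\prod_u\mathbb E_{\nu_{x(u)}}(1-\lambda/M)^{n_u}
=\prod_u(a_u+b_ux(u)), \tag{8}
$$
where $a_u$ and $a_u+b_u$ lie in $[0,1]$. Call $u$ *heavy* if $n_u/M>L^{-18}$.

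To count heavy entries, consider one table, and let $S_j$ be the part of $S$ in its $j$th child. We have
$$
\frac{n_u}M\le w(u):=\sum_{j=1}^{90}\frac1M\sum_m\mathbf 1_{S_j}(u+jh_m).
$$
The mean $\bar w$ of $w$ over $V$ is at most $DL^3/|V|\le L^{-19}$. By (5), Parseval's identity and Cauchy–Schwarz,
$$
\sum_{u\in V}(w(u)-\bar w)^2\le90L^{-40}\sum_j|S_j|.
$$
Each heavy entry contributes at least $L^{-36}/4$. Summing over all tables, the number of heavy entries is at most $360L^{-4}|S|<D/2$.

For any other entry, the $(\ell+1)$st derivative of $(1-\lambda/M)^{n_u}$ is at most $L^{-18(\ell+1)}$ in absolute value on $[0,L^{18}]$. Taylor's theorem and moment matching give
$$
|b_u|\le2/(\ell+1)!\le e^{-2\ell}.
$$
Keep the heavy factors in (8), and truncate the product of the others to degree less than $D/2$. The result has degree less than $D$, and its error is at most
$$
\sum_{j\ge D/2}(Ne^{-2\ell})^j\le2e^{-\ell D/2}.
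$$
Multiplying by (7) proves the claim.

**Step 5: exact matching.** Let $\mu'_b$ be the law of the leaf tables when the root table is identically $b$. Apply Step 4 at all levels. Since $D_0=1$, the final approximating polynomial is constant. Every polynomial $f$ of degree less than $D_T$ therefore satisfies
$$
|\mathbb E_{\mu'_1}f-\mathbb E_{\mu'_0}f|
\le2\big((1+e^{-p})^T-1\big)\|f\|_\infty\le\|f\|_\infty/p.
$$
By Hahn–Banach, this functional is represented by a signed measure $\sigma$ on the cube with $\|\sigma\|\le1/p$ and total mass zero. Let $\mu_0$ and $\mu_1$ be the normalizations of $\mu'_0+\sigma_+$ and $\mu'_1+\sigma_-$. They satisfy assertion 1. By Step 3, under $\mu_b$ the root value $\widehat x(0)$ differs from $b$ with probability at most $10/p$.

**Step 6: the constraint system.** Give each node at depth $i$ a vector of variables $u\in U_i$. Give each internal node a further vector $h\in U_{i+1}$. Impose the following constraints:

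- The root has $u=0$.
- Each $h$ belongs to the fixed list for its level.
- The address at child $j$ equals $u+jh$, with one constraint per coordinate.
- Each leaf's input table equals $1$ at that leaf's address.

The arity is at most $r$, and the numbers of variables and constraints are at most $4r^{181}\le r^{200}$. By (6), the system is satisfiable exactly when $\widehat x(0)=1$ at the root. ∎

### C.2 Proof of Lemma 4

Pad every scope to exactly $R$ variables. We construct a task for each constraint, supported on the coordinates in its scope, and let $P_x$ be the uniform mixture of these tasks. Fix one truth table $f:\mathbb F_p^R\to\{0,1\}$, and put $W=p^R$.

**Interpolation.** Let $\psi(s)=\cos2\pi s+\sin2\pi s$. The functions $a\mapsto\psi(\langle\omega,a\rangle/p)$, for $\omega\in\{0,\dots,p-1\}^R$, form an orthonormal basis under the uniform measure on $\mathbb F_p^R$. The coefficients $\widehat f(\omega)$ are linear in $f$, and $\sum_\omega\widehat f(\omega)^2\le1$.

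Define the Fejér kernel
$$
F(s)=\Big|\frac1p\sum_{l=0}^{p-1}e^{2\pi\mathrm i ls/p}\Big|^2
=\frac1p\sum_{|l|<p}\Big(1-\frac{|l|}p\Big)e^{2\pi\mathrm i ls/p}.
$$
For real $a_j$, the numbers $(F(a_j-b))_{b\in\mathbb F_p}$ form a probability distribution. For integer $a_j$, it is concentrated at $a_j\bmod p$. Round the coordinates of $a$ independently using these distributions, and let $\widetilde f(a)$ be the mean of $f$ at the rounded point.

Given $\omega$, independently set $\widetilde\omega_j=\omega_j-p$ with probability $\omega_j/p$, and $\widetilde\omega_j=\omega_j$ otherwise. The second formula for $F$ gives
$$
\sum_bF(a_j-b)e^{2\pi\mathrm i\omega_jb/p}=\mathbb Ee^{2\pi\mathrm i\widetilde\omega_ja_j/p}.
$$
Taking products over $j$ and adding real and imaginary parts yields
$$
\widetilde f(a)=\sum_\omega\widehat f(\omega)\,\mathbb E\psi(\langle\widetilde\omega,a\rangle/p). \tag{9}
$$

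**The main examples.** Let $I=[-2pR-\frac18,\,2pR+\frac78]$ and $Z=\int_I|\psi'|=4\sqrt2(4pR+1)$. Since $\psi$ vanishes at both endpoints,
$$
\int_I\psi'(s)\operatorname{sign}(\theta-s)\,ds=2\psi(\theta)\qquad(\theta\in I). \tag{10}
$$
Choose $(\omega,\beta)$, where $\beta\in\{\pm1\}$, with probability
$$
\tfrac14\big(W^{-1/2}+\beta\widehat f(\omega)\big)^2. \tag{11}
$$
These probabilities sum to at most one. With the remaining probability, output the origin with a uniform label. Otherwise draw $\widetilde\omega$, draw $s\in I$ with density $|\psi'|/Z$, and output
$$
z=\frac{\widetilde\omega}{ps},\qquad y=\beta\operatorname{sign}(s)\operatorname{sign}(\psi'(s)).
$$
This distribution is quadratic in $f$.

For $h_a(z)=\operatorname{sign}(\langle a,z\rangle-1)$, we have, almost surely,
$$
h_a(z)=\operatorname{sign}(s)\operatorname{sign}(\langle\widetilde\omega,a\rangle/p-s).
$$
By (9)–(11), the error of $h_a$ is
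$$
\frac12-\frac{\widetilde f(a)}{Z\sqrt W}\qquad\text{for }a\in[0,2p]^R. \tag{12}
$$
Taking $a=0$ and using $f(0)=0$ shows that the labels are balanced.

**The anchors.** Give the main distribution weight $1/(2R+2)$. Give the same weight to each of the $2R+1$ examples
$$
(0,-1),\qquad(\mathbf e_j/p,+1),\qquad(\mathbf e_j/(2p),-1),
$$
where $j$ ranges over the scope. A head $(w,b)$ classifies all of them correctly exactly when $b<0$ and $a=w/|b|$ satisfies $p\le a_j<2p$ throughout the scope.

Missing an anchor costs at least $1/(2R+2)$ on this constraint's task. By (12), a head that misses none has error at most half that amount. We may therefore assume $b<0$. We may also replace each coordinate of $a$ outside $[p,2p)$ by $p$, since this increases the error on no constraint's task.

For $a\in[p,2p)^m$, the average of $\widetilde f(a)$ over the constraints is the expected fraction satisfied by one randomly rounded assignment. Its maximum is $\operatorname{val}(x)$, attained at an integer point. The lemma follows with
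$$
\gamma=\frac1{(2R+2)Z\sqrt W}\ge\frac{p^{-R/2-1}}{120R^2}.
$$
∎

### C.3 Proof of Theorem 3

Increase $C_0$ as needed below. For $k$ smaller than any fixed constant, the claimed bound is at most one once $C$ is large. We may therefore assume that $k$ is large.

**Parameters.** Choose a prime $p\in[p_0,2p_0]$, where
$$
p_0=\max\big\{(2\log(1/\varepsilon))^{C_0},\ \varepsilon^{-2/k^{1/C_0}}\big\}.
$$
Let $r\equiv1\pmod3$ be the largest such integer with $p^{r+8}\le\varepsilon^{-2}$. For large $k$ and small $\varepsilon$,
$$
22\le r\le\min\{2\log(1/\varepsilon),k^{1/C_0}\}.
$$
Hence $p,k\ge r^{C_0}$. Put
$$
K=r^{200},\qquad\kappa=\lfloor k/(30K)\rfloor,\qquad J=12\kappa,\qquad n=kp^{r-20}.
$$
Maximality of $r$ gives
$$
n\ge k\varepsilon^{-2}p^{-31}. \tag{13}
$$

**The combined system.** Pad the system of Lemma 3 with trivially true constraints until it has exactly $K$. Take a separate copy for each $(i,s)\in[J]\times\{\pm1\}$.

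Add $\kappa$ variables, read as signs $v_l$ according to whether they vanish, and use the triples of Lemma 5 with $A=12$. Replace each constraint in copy $(i,s)$ by “$\chi_i(v)\ne s$, or the original constraint holds.” Finally, add one variable and conjoin to every constraint the requirement that this variable is nonzero.

The system has arity $r+4$, exactly $2JK$ constraints, and at most $k-1$ variables. Lemma 4 gives tasks $P_x$ on $\mathbb R^{k-1}$.

Define input laws $\rho_0,\rho_1$ as follows. Under $\rho_0$, draw $Y\in\{\pm1\}^J$ uniformly. Under $\rho_1$, let $Y_i=\chi_i(v^*)$ for uniform $v^*$. Given $Y$, draw the inputs of all copies independently, using $\mu_1$ for $(i,Y_i)$ and $\mu_0$ for $(i,-Y_i)$.

**Matching.** Consider a monomial of degree at most $2n$. Its conditional mean can depend on $Y_i$ only if it has degree at least $p^{r-19}$ in the two copies indexed by $i$. There are at most $2k/p\le\alpha\kappa$ such indices. By Lemma 5,
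$$
\rho_0\text{ and }\rho_1\text{ agree on all polynomials of degree at most }2n. \tag{14}
$$

**Separation.** Call a copy *faulty* if it is drawn from $\mu_1$ and unsatisfiable, or drawn from $\mu_0$ and satisfiable. Among $J$ conditionally independent copies, the probability of more than $J/(16K)$ faults is at most
$$
(160eK/p)^{J/(16K)}\le e^{-J/(16K)}.
$$
Under $\rho_1$, choose $v=v^*$. Outside an event of this probability, some assignment violates at most $J/16$ constraints.

Under $\rho_0$, every $v$ has $\chi_i(v)\ne Y_i$ for at least $J/4$ indices, except with probability $2^\kappa e^{-J/8}\le e^{-J/16}$. Each such index forces a violation unless copy $(i,-Y_i)$ is faulty. Outside the two exceptional events, every assignment thus violates at least $3J/16$ constraints.

For large $C_0$, we conclude that
$$
\operatorname{val}(x)\ge1-\frac1{32K}\ \text{ under }\rho_1,
\qquad
\operatorname{val}(x)\le1-\frac3{32K}\ \text{ under }\rho_0, \tag{15}
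$$
each except with probability $e^{-\sqrt k}\le1/(64K)$. By Lemma 4, the corresponding gap in $\operatorname{opt}$ is at least
$$
\frac\gamma{16K}\ge\frac{p^{-r/2-3}}{1920(r+4)^2K}\ge24p^{-r/2-4}\ge24\varepsilon. \tag{16}
$$

Since $\operatorname{val}\in[0,1]$, its two means differ by at least $1/(32K)$. The label marginals are common, so the mean gains differ by at least $12\varepsilon$. Because $P_x^{\otimes n}$ has degree at most $2n$, (14) shows that the sample laws are equal. After appending a zero coordinate, Lemma 2 gives $n^*(k,\varepsilon)>n$. Substituting the choice of $p$ into (13) proves the theorem. ∎

## D Proof of Theorem 4

Use the tasks $P_x$, the laws $\rho_0,\rho_1$ and the integer $n$ from Appendix C.3. For large $C$, the hypotheses give
$$
n\ge\frac{k}{\varepsilon^2\log^C(1/\varepsilon)},\qquad 2k'e^{-\sqrt k}\le\varepsilon.
$$
Smooth these finitely many tasks as in Appendix B.2, so that they have feature densities and the gap in (16) remains at least $23\varepsilon$.

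**The metadistributions.** Use $2k'$ blocks of $k$ coordinates, and set any remaining coordinates to zero. In $\mathfrak Q_i$, draw independent inputs $x^{(i)}\sim\rho_1$ and $x^{(l)}\sim\rho_0$ for $l\ne i$. These inputs specify a task.

To generate an example, draw $y$ from the common label marginal. Independently for each $l$, draw $z_l\sim P_{x^{(l)}}(\cdot\mid y)$ and $u_l\sim\operatorname{Unif}[0,1]$. Block $l$ of the features is
$$
e^{\lambda u_l}(z_l,1).
$$
Given the labels, the law of block $l$ in $n$ examples has degree at most $2n$ in $x^{(l)}$. By (14) and independence, all the laws $\mathfrak Q_i^{[n]}$ coincide. Projection onto block $i$ has error at most $\mathbb E\operatorname{opt}(P_{x^{(i)}})$, since a homogeneous head ignores the positive scale.

**One block dominates each prediction.** Consider a head with block weights $w_l$ and offset $b$. Assign the score $\log\|w_l\|+\lambda u_l$ to each nonzero block, and the score $\log|b|$ to a nonzero offset. In what follows, $\lambda\to\infty$ with all other parameters fixed, and all estimates are uniform over heads and inputs.

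Any two scores are within $\sqrt\lambda$ with probability at most $2/\sqrt\lambda$. Also, with probability $1-o(1)$,
$$
e^{-\sqrt\lambda/3}\le\frac{|\langle w_l,(z_l,1)\rangle|}{\|w_l\|}\le e^{\sqrt\lambda/3}
$$
for every nonzero block. The upper bound follows from tightness. The lower bound is uniform by compactness of the unit sphere, since no hyperplane has positive mass.

Thus, with probability $1-o(1)$, the term with the highest score determines the prediction. Its index is independent of $y$ and of all $z_l$. The error of the head is therefore, up to $o(1)$, a convex combination of errors of single-block halfspaces and a constant classifier. The weight $\theta_l$ of block $l$ is the probability that it has the highest score.

**Few blocks can receive most of the weight.** Fix a row space $V$ of dimension $m\le k'$. We use the maximum-determinant argument for barycentric spanners [3]. In a basis matrix of $V$, select $m$ coordinates whose minor has maximal absolute value. By Cramer's rule, every coordinate of every $w\in V$ is a combination of the selected coordinates with coefficients in $[-1,1]$.

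At most $k'$ blocks contain a selected coordinate. If block $i$ contains none, then
$$
\|w_i\|\le k'\sqrt k\,\max_{l\ne i}\|w_l\|\qquad\text{for all }w\in V.
$$
Comparing its score with that of a maximizing block gives $\theta_i\le1/2+o(1)$.

Under $\mathfrak Q_i$, all blocks satisfy (15) except with probability $2k'e^{-\sqrt k}\le\varepsilon$. When they do, every halfspace on another block, and hence every constant classifier, has error at least $\operatorname{opt}(P_{x^{(i)}})+23\varepsilon$. The excess error of $V$ is consequently at least
$$
(1-\varepsilon)\frac{23\varepsilon}2-\varepsilon-o(1)>\varepsilon
$$
for large $\lambda$, uniformly in $V$.

Every output therefore satisfies (1) for at most $k'$ of the $2k'$ metadistributions. They all generate the same data law, so on at least one of them the learner succeeds with probability at most $1/2$. ∎
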